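# Multi-Variable Branching on Chvátal's Knapsack Instances: A Short Proof of the Seven-Node Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chvátal (1980) describes an explicit family of 0-1 knapsack instances on which branch and bound with single-variable branching needs exponentially many nodes. Yang, Boland, and Savelsbergh give a multi-variable branching scheme that solves these instances in at most three nodes when the number of items is odd and at most seven when it is even. Their proof determines the optimal solution and then traces the possible search trees. We give a short proof, for the same scheme, that needs neither step. The scheme has at most three splits available, and because these are nested, none is used twice anywhere in the tree. Like the original proof, ours assumes that linear programs are solved to vertex solutions, and we show that this assumption cannot be dropped. The proof does not use the objective function, so the bounds hold for every linear objective.

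*Key words:* 0-1 knapsack problem, branch and bound, multi-variable branching, nested splits

## 1. Introduction

Linear programming (LP) based branch and bound (Land and Doig 1960) usually divides a problem by rounding one fractional variable down and up. Multi-variable branching rounds a sum instead. Given an LP solution $\hat x$ and a set $S$ for which $f=\sum_{i\in S}\hat x_i$ is fractional, it adds $\sum_{i\in S}x_i\le\lfloor f\rfloor$ to a "down" child and $\sum_{i\in S}x_i\ge\lceil f\rceil$ to an "up" child. We call this pair of constraints a *split*. Every integer point satisfies one constraint of the split, while $\hat x$ violates both.

Yang et al. (2019, Theorem 1) show that this freedom can reduce an exponential search tree to one of constant size. On an explicit family of knapsack instances from Chvátal (1980), their scheme evaluates at most three nodes when the number $n$ of items is odd and at most seven when it is even. Their argument computes a series of partial sums of the weights and identifies the optimal solution for each parity. For even $n$, it then follows the algorithm node by node through four cases.

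Our contribution is a simpler proof of this theorem. Instead of constructing the search trees, we count the splits they can contain. The only facts needed about the weights are two inequalities. The proof solves no linear program and never identifies an optimal solution or an infeasible node. As a result, it applies to any linear objective.

The algorithm is the standard one for maximization, and open nodes may be processed in any order. A node is discarded if its LP is infeasible, or if its LP value or that of its parent does not exceed the value of the incumbent. Otherwise, its LP solution becomes the incumbent if it is integral, and the node is branched on if it is not. We assume that the LP solver returns an optimal *vertex*, as the simplex method does, and we allow it to return any one. Yang et al. make this assumption implicitly, for example when they use that the root solution has at most one fractional variable.

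Section 2 discusses earlier work and the ideas we take from it. Section 3 contains the complete proof. Section 4 gives an example, shows that the bounds are attained, and explains the need for vertex solutions. Section 5 concludes.

## 2. Relevant Literature

### 2.1. Single-variable branching

Jeroslow (1974) shows that one constraint can force single-variable branching to create exponentially many nodes. Chvátal (1980) proves exponential lower bounds for knapsack instances and a broader class of algorithms. The explicit family studied here appears in that paper, where it is attributed to Todd. Following Yang et al. (2019), we call its members Chvátal instances.

### 2.2. Multi-variable branching

General splits do not always give small trees (Dey et al. 2021), but they are effective when the weights have a dominant direction. Krishnamoorthy and Pataki (2009) study weights of the form $a=pM+r$ with $M$ large, and prove infeasibility by branching on $p\cdot x$. Their framework covers a feasibility version of the Chvátal instances with odd $n$. We use their decomposition with $p=(1,\dots,1)$, and the first assertion of our Lemma 1 is an estimate of their kind. Krishnamoorthy (2016) constructs related instances that are settled by branching on several directions in succession.

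To our knowledge, the only earlier proof of the seven-node bound is that of Yang et al. (2019). The theorem and the branching scheme are theirs. The three splits below all occur in their case analysis, as does the observation that the last variable is fractional whenever two variables are. What we add is a single argument that identifies the splits at all nodes, and the use of their nesting to count the nodes. Our tools are standard: the perturbation in Lemma 2 is the usual one for constraints on consecutive sums, and the final count is the reason a binary search tree has distinct keys.

## 3. Chvátal Instances and Nested Splits

Let $[n]=\{1,\dots,n\}$. The Chvátal instance with $n$ items is

$$\max\{a\cdot x:\ a\cdot x\le b,\ x\in\{0,1\}^n\},\qquad a_j=2^{k+n+1}+2^{k+j}+1,\qquad b=\Big\lfloor \tfrac12\sum_{j=1}^n a_j\Big\rfloor,$$

where $k=\lfloor\log_2(2n)\rfloor$. (Any integer $k\ge0$ would do.) Write $a_j=M+r_j$ with $M=2^{k+n+1}+1$ and $r_j=2^{k+j}$, and let $R=\sum_j r_j=2^{k+n+1}-2^{k+1}$. Since $2r_n=2^{k+n+1}$,

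$$R+1<2r_n<M. \tag{3.1}$$

We work with the two sums

$$s(x)=x_1+\dots+x_n\qquad\text{and}\qquad t(x)=x_1+\dots+x_{n-1},$$

and begin with their values at points that fill the knapsack exactly.

**Lemma 1.** *If $x\in[0,1]^n$ and $a\cdot x=b$, then $|2s(x)-n|<1$, and $s(x)$ and $t(x)$ are not both integers.*

*Proof.* We have $2b=nM+R-\delta$ with $\delta\in\{0,1\}$, so $a\cdot x=b$ reads

$$M\,(2s(x)-n)=R-\delta-2\,r\cdot x. \tag{3.2}$$

Since $0\le r\cdot x\le R$, the right side has absolute value at most $R+1<M$. This proves the first assertion.

If $s(x)$ and $t(x)$ are both integers, then the left side is zero by the first assertion, and $x_n\in\{0,1\}$. But by (3.1), the right side is at most $R-2r_n<0$ if $x_n=1$, and at least $R-1-2(R-r_n)>0$ if $x_n=0$. □

The next lemma describes the vertices that can arise from branching on $s$ and $t$.

**Lemma 2.** *Let $P$ be obtained from $\{x\in[0,1]^n: a\cdot x\le b\}$ by adding any number of integer lower and upper bounds on $s$ and $t$. Let $\hat x$ be a vertex of $P$ for which $F=\{i:0<\hat x_i<1\}$ is nonempty. Then $a\cdot\hat x=b$, and either*

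*(i) $|F|=1$, or*

*(ii) $|F|=2$, $n\in F$, and $s(\hat x)$ is an integer.*

*Proof.* Call one of the linear forms $a\cdot x$, $s(x)$, $t(x)$ *tight* if a constraint of $P$ on it holds with equality at $\hat x$. The forms $s$ and $t$ can be tight only if they are integers at $\hat x$. Every nonzero direction $d$ supported on $F$ changes some tight form, since otherwise $\hat x\pm\varepsilon d\in P$ for small $\varepsilon>0$. In particular, there are at least $|F|$ tight forms.

Take $d=e_i-e_j$, where $i<j$ are the two smallest elements of $F$ and $e_i,e_j$ are unit vectors. If $F=\{i\}$, take $d=e_i$. A sum $x_1+\dots+x_\ell$ that changes along $d$ has exactly one fractional term at $\hat x$, so it is not tight. Hence the tight form that $d$ changes is $a\cdot x$, and $a\cdot\hat x=b$.

By Lemma 1, at most one of $s(\hat x)$ and $t(\hat x)$ is an integer, so $|F|\le2$. If $|F|=2$, exactly one of them is an integer, so their difference $\hat x_n$ is fractional. Then $t(\hat x)$ has exactly one fractional term, so the integer is $s(\hat x)$. □

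We now state the scheme of Yang et al. (2019). At a node with LP solution $\hat x$ and nonempty set of fractional indices $F$, it branches on

$$S=([n]\setminus F)\cup\{\min F\}. \tag{3.3}$$

The sum over $S$ has exactly one fractional term, so this defines a split.

**Theorem 1.** *Suppose that every feasible LP relaxation is solved to an optimal vertex. Then branch and bound with scheme (3.3) solves a Chvátal instance in at most 3 nodes if $n$ is odd and at most 7 nodes if $n$ is even. The same holds if the objective is replaced by any linear function.*

*Proof.* The scheme chooses $S=[n]$ in case (i) of Lemma 2 and $S=[n-1]$ in case (ii). Either way it adds an integer bound on $s$ or $t$. By induction on depth, Lemma 2 therefore applies at every node that is branched on. By Lemma 1, in case (i) the scheme rounds $s(\hat x)\in(\frac{n-1}2,\frac{n+1}2)$, and in case (ii) $n$ is even and the scheme rounds $t(\hat x)=\frac n2-\hat x_n\in(\frac n2-1,\frac n2)$.

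If $n$ is odd, the only possible split is thus $s\le\frac{n-1}2$ or $s\ge\frac{n+1}2$. A split cannot be used at a node whose constraints already imply one of its two sides. So only the root can be branched on, and there are at most 3 nodes.

If $n=2m$, there are three possible splits:

| Split | Down | Up |
|:-:|:-:|:-:|
| 1 | $s\le m-1$ | $s\ge m$ |
| 2 | $t\le m-1$ | $t\ge m$ |
| 3 | $s\le m$ | $s\ge m+1$ |

Since $t\le s\le t+1$ on $[0,1]^n$, they are nested: each down constraint implies the later down constraints, and each up constraint implies the earlier up constraints. Hence, if a node uses split $q$, its down subtree uses only splits numbered less than $q$, and its up subtree only splits numbered greater than $q$.

It follows that a node shares its split with none of its descendants, and that its two subtrees share no split with each other. So no split is used twice in the tree, and there are at most $1+2\cdot3=7$ nodes.

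In both cases the algorithm terminates. Since splits remove no integer point, it terminates with an optimal solution. □

## 4. Examples and Analysis

Nothing in this section is needed for Theorem 1. Throughout it, the objective is $a\cdot x$.

For $n=4$ we have $a=(273,289,321,385)$ and $b=634$. One possible run is shown below.

| Node | LP solution | Split | Down child | Up child |
|:-:|:-:|:-:|:-:|:-:|
| root | $(1,1,\frac{72}{321},0)$ | 3 | next row | infeasible |
| $s\le2$ | $(1,0,0,\frac{361}{385})$ | 1 | $(0,0,0,1)$, value 385 | next row |
| $s=2$ | $(1,0,\frac38,\frac58)$ | 2 | infeasible | $(0,1,1,0)$, value 610 |

Other choices of optimal vertices may change the order of the splits, but every split is always needed. This gives the exact count of three or seven nodes stated in the abstract of Yang et al. (2019).

**Proposition 1.** *With objective $a\cdot x$ and vertex LP solutions, branch and bound with scheme (3.3) evaluates exactly 3 nodes on a Chvátal instance if $n$ is odd and exactly 7 if $n$ is even.*

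*Proof.* Let $H=\{y\in[0,1]^n:a\cdot y=b\}$, which is nonempty. By Lemma 1, $H$ has no integer point, so every incumbent has value less than $b$. By Lemma 2, every node that is branched on has LP value $b$. Hence every node created is evaluated.

A node whose LP region meets $H$ has value $b$ and a fractional solution, so it is branched on. This applies to the root, which settles odd $n$. Since the tree is finite, it also shows that each $y\in H$ violates both sides of some split used in the tree.

Let $n=2m$. Then $b=\frac12\sum_j a_j=mM+R/2$. For each split, we give a point of $H$ that satisfies a side of each of the other two.

- *Split 1.* Let $y=e_1+\dots+e_{m-1}+\lambda e_n$. By (3.1), its weight is at most $(m-1)M+R<b$ at $\lambda=0$ and at least $mM+r_n>b$ at $\lambda=1$. Choose $\lambda$ so that $y\in H$. As $t(y)=m-1$, it satisfies the down constraints of splits 2 and 3.
- *Split 2.* The point $(\frac12,\dots,\frac12)\in H$ has $s=m$, so it satisfies a side of splits 1 and 3.
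- *Split 3.* The point $(1,\dots,1)-y\in H$ has $t=m$, so it satisfies the up constraints of splits 1 and 2.

Thus all three splits are used. □

Finally, Theorem 1 fails without the vertex assumption. Let $n\ge3$ be odd, and suppose the solver returns the optimal root solution whose coordinates all equal $b/\sum_j a_j$. The scheme then chooses $S=\{1\}$. Since $a_2+\dots+a_n\ge b$, the child $x_1=0$ has LP value $b$, which no integer point attains. This child is branched on, so the tree has at least five nodes.

## 5. Final Remarks

The seven-node bound has a simple explanation: only three splits can occur, and nested splits cannot repeat. The proof uses the weights only through (3.1). With vertex LP solutions, Theorem 1 therefore holds for every 0-1 knapsack problem with arbitrary profits, capacity $\lfloor\frac12\sum_j a_j\rfloor$, and weights $a_j=M+r_j$, where $M$ and the $r_j$ are nonnegative integers satisfying (3.1). The counting step is not specific to knapsack problems. Any scheme that cuts off the current LP solution with a split from a fixed nested list of $q$ splits creates at most $2q+1$ nodes.

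## References

Chvátal V (1980) Hard knapsack problems. *Operations Research* 28(6):1402–1411.

Dey SS, Dubey Y, Molinaro M (2021) Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807.

Jeroslow RG (1974) Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* 6:105–109.

Krishnamoorthy B (2016) Thinner is not always better: Cascade knapsack problems. arXiv:1612.08588.

Krishnamoorthy B, Pataki G (2009) Column basis reduction and decomposable knapsack problems. *Discrete Optimization* 6(3):242–270.

Land AH, Doig AG (1960) An automatic method of solving discrete programming problems. *Econometrica* 28(3):497–520.

Yang Y, Boland N, Savelsbergh M (2019) Multi-variable branching: A 0-1 knapsack problem case study. Manuscript submitted to *INFORMS Journal on Computing*. Optimization Online, https://optimization-online.org/2019/10/7431/.
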